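# Quasilinearization and Fenchel Duality without a Control Cost: Convergence for Single-Input Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quasilinearization for optimal control problems with a bounded control and no control cost. The system is single-input, control-affine and in a normal form of relative degree $r$. The terminal state is free. The cost is convex, with positive second derivative in the output. Solutions may contain singular arcs and infinitely many switchings, and nothing is assumed about their structure.

For problems without terminal cost, we prove that the undamped sequential dual method converges linearly on short horizons when $r\le3$, uniformly over bounded sets of initial states. For every $r\ge4$ this statement is false.

We then add a large constant damping term. For every $r$ and every horizon on which the admissible states are bounded, all cluster points of the damped method are extremals. For almost every small perturbation of the cost in a finite-dimensional family, the problem has finitely many extremals and the states converge linearly from every admissible starting pair. The perturbations are linear in the output, with an added linear terminal term if $r\ge4$ or a terminal cost is present. The proofs rest on a weighted inequality which bounds the linearization error by the Fenchel–Young gap of the control constraint and the change in the output.

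## 1 Introduction

In many optimal control problems the control is limited but not penalized. Tracking a reference signal with a saturating actuator is the basic example. The minimum principle then does not determine the control on singular arcs. When these arcs have order two, they are typically reached through infinitely many switchings, and this chattering survives perturbation of the data [1].

Such solutions are hard to compute. The shooting method of [2] and the error estimates of [3] require finitely many bang arcs and first-order singular arcs. The stability theory of [4] concerns bang-bang solutions. Shooting generally fails when chattering is present [5].

Quasilinearization [6] needs no guess of the arcs, since it replaces the problem by a sequence of linear-quadratic problems. Wang, Wu and Yu [7] solve these subproblems through the Fenchel duality of Burachik, Kaya and Majeed [8]. They obtain linear convergence on short horizons, assuming bounded iterates and a strongly convex control cost $g$, and they leave the case $g=0$ open. Their proof divides by $g''$. The local Newton theories of [9, 10] also rely on coercivity in the control. The global theory of sequential convex programming in [11] gives convergence along subsequences, without a rate.

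In this paper we treat $g=0$ for the single-input problems with free terminal state described in Section 3. There are three results.

1. Suppose there is no terminal cost. On horizons that are short uniformly for bounded initial states, the method of [7] converges linearly from every admissible pair if the relative degree is at most three (Theorem 7.1). For each higher relative degree it can oscillate forever (Theorem 8.1).
2. With enough damping, on any horizon with bounded admissible states and for any relative degree, the iterates are bounded and all their cluster points are extremals (Theorem 7.2).
3. In the same setting, for almost every small linear perturbation of the cost in a finite-dimensional family, the states converge linearly from every admissible pair (Theorem 7.3). No second-order sufficient condition is assumed.

The difficulty is that the cost measures only the output, while the linearization error involves its derivatives up to order $r$. We show that the Fenchel–Young gap of the control constraint makes up the difference, however degenerate the zeros of the switching function are (Theorem 5.1).

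Several tools are borrowed. The damping is a proximal term as in [12], placed on the state as in [13]. Section 5 uses Pólya's factorization [14], Tchebycheff systems [15] and a Calderón–Zygmund stopping rule. Theorem 7.3 uses the Minty parametrization known from prox-regularity [16], Sard's theorem in the manner of [17], and the error bound argument of [18].

Section 2 fixes notation. Sections 3 and 4 introduce the problem, the subproblems and their duals. Section 5 proves the weighted inequality. The algorithms are stated in Section 6 and analyzed in Section 7. Section 8 gives the counterexample, and Section 9 concludes.

## 2 Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(0,T)$ and $a^+=\max(a,0)$. For an interval $I$, $kI$ is the concentric interval of length $k|I|$. The letter $C$ denotes constants that may change from line to line, and $A\asymp B$ means $A/C\le B\le CA$.

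We use three standard facts. Let $J$ be an interval whose length is bounded above and below, and let $Z$ be any primitive of $z$. Then
$$\max_{j<r}\sup_J|z^{(j)}|\le C\int_J\big(|z^{(r)}|+|Z|\big).\tag{2.1}$$
On bounded subsets of $W^{r,\infty}(0,T)$, the Gagliardo–Nirenberg inequality gives
$$\|X\|_{W^{r-1,\infty}}\le C\|X\|_2^{2/(2r+1)}.\tag{2.2}$$
Finally, let $G:\mathbb R^k\to\mathbb R^k$ be Lipschitz. For almost every $p$, the map $G$ is differentiable with invertible derivative at every point of $G^{-1}(p)$. This form of Sard's theorem follows from Rademacher's theorem and the area formula [19].

## 3 Nonlinear Optimal Control Problem without a Control Cost

Let $r\ge1$ and $x=(x_1,\dots,x_r,\zeta)\in\mathbb R^n$, where the vector $\zeta$ may be absent. The output is $y=x_1$, and we put $X=(y,\zeta)$. Consider
$$\text{(NP)}\quad\left\{\begin{aligned}\min\quad&\int_0^Tf(t,y,\zeta)\,dt+\varphi(x(T))\\ \text{subject to}\quad&\dot x_i=x_{i+1}\ \ (i<r),\qquad \dot x_r=a(t,x)+b(t,x)u,\\&\dot\zeta=c(t,y,\zeta),\qquad x(0)=x_0,\qquad|u(t)|\le1.\end{aligned}\right.$$
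We abbreviate the system as $\dot x=h(x,u)$ and call a pair $(x,u)$ satisfying the constraints *admissible*. The hypotheses are as follows.

**(H1)** All data are smooth, $b$ has no zeros, and $c$ is affine in $y$.

**(H2)** The functions $f(t,\cdot)$ and $\varphi$ are convex, and $f_{yy}>0$.

**(H3)** For every control with $|u|\le1$ the state exists on $[0,T]$, and these states are uniformly bounded.

Hypotheses (H1) and (H2) are assumed throughout. Hypothesis (H3) is automatic for small $T$. It makes the set of admissible pairs compact, for uniform convergence of states and weak-* convergence of controls.

Fix $\nu\in\{0,1\}$. **The value $\nu=0$ is allowed only if $r\le3$ and $\varphi=0$.** The value $\nu=1$ is always allowed. To a state $x$ we associate
$$Y=Y(x)=(X,\nu x(T))\in\mathcal H:=L^2(0,T;\mathbb R^{n-r+1})\times\mathbb R^n .$$
The inner product and norm of $\mathcal H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The cost is a convex function $F(Y)$. We write $F'(Y)=(f_X,\varphi')$, and $F''(Y)$ for multiplication by $(f_{XX},\varphi'')$. Since $b\ne0$, an admissible pair is determined by its $Y$.

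Remark 1. Smooth bounds $\alpha(t)<\beta(t)$ on the control reduce to $|u|\le1$. Singular arcs of (NP) have order $r$. The case $r=2$ contains Fuller's problem, and also the Rayleigh problem of [7] with its control cost deleted.

### 3.1 Quasilinearization of Problem (NP)

Given a pair $(x^N,u^N)$ and a damping parameter $\gamma\ge0$, put
$$m_N(Y)=\langle F'(Y^N),Y-Y^N\rangle+\tfrac12\big\langle (F''(Y^N)+\gamma)(Y-Y^N),Y-Y^N\big\rangle .$$
The subproblem is
$$(Q^{N+1})\quad\left\{\begin{aligned}\min\quad&m_N(Y(x))\\ \text{subject to}\quad&\dot x=h(x^N,u^N)+h_x(x^N,u^N)(x-x^N)+h_u(x^N,u^N)(u-u^N),\\&x(0)=x_0,\qquad|u(t)|\le1.\end{aligned}\right.$$
For $\gamma=0$ and $\varphi=0$ this is the subproblem of [7] with $g=0$ and free terminal state. The iterates need not be admissible. We denote their defects by $d^N=\dot x^N-h(x^N,u^N)$.

## 4 The Linear-Quadratic Subproblem and Its Dual

### 4.1 Optimality Conditions

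Let $e=(e_1,e_2)\in\mathcal H$, with $e_2=0$ if $\nu=0$. The *costate with source $e$ along a pair* $(\bar x,\bar u)$ and its switching function are defined by
$$-\dot\lambda=h_x(\bar x,\bar u)^\top\lambda+e_1,\qquad\lambda(T)=e_2,\qquad\sigma=b(t,\bar x)\lambda_r.\tag{4.1}$$
Here $e_1=(e_y,e_\zeta)$ enters the $y$ and $\zeta$ components. Suppose that $\xi(0)=0$ and $\dot\xi=h_x\xi+h_uv+\mathcal E$ along the same pair. Integration by parts gives
$$\langle e,Y(\xi)\rangle=\int_0^T(\sigma v+\lambda^\top\mathcal E)\,dt.\tag{4.2}$$

A control $u$ satisfies the *minimum condition* if $\sigma u=-|\sigma|$ almost everywhere. In that case, for every control with $|u'|\le1$,
$$\int_0^T\sigma(u'-u)=\int_0^T(|\sigma|+\sigma u')=\int_0^T|\sigma||u'-u|.\tag{4.3}$$
This quantity is the Fenchel–Young gap of the control constraint.

An *extremal* is an admissible pair that satisfies the minimum condition for the costate with source $F'(Y)$ along itself. By (4.2), every minimizer of (NP) is an extremal.

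### 4.2 The Dual Problem

Let $m_N^*$ be the conjugate of $m_N$, and take costates along $(x^N,u^N)$. The Fenchel dual of $(Q^{N+1})$ is
$$(D^{N+1})\qquad\max_e\ \langle e,Y^N\rangle-m_N^*(e)-\int_0^T\big(|\sigma|+\sigma u^N+\lambda^\top d^N\big)dt .$$

**Lemma 4.1.** *Problem $(Q^{N+1})$ has a solution. Every solution $(x^{N+1},u^{N+1})$ satisfies the minimum condition for the source*
$$e^{N+1}=F'(Y^N)+(F''(Y^N)+\gamma)(Y^{N+1}-Y^N).\tag{4.4}$$
*This source solves $(D^{N+1})$, and the two optimal values are equal.*

*Proof.* Existence follows from weak-* compactness of the controls. At a solution, $Y^{N+1}$ minimizes $\langle e^{N+1},Y\rangle$ over the feasible set. By (4.2) this is the minimum condition.

Again by (4.2), the dual objective equals $\min_Y\langle e,Y\rangle-m_N^*(e)$, with the minimum over the feasible set. By the Fenchel–Young inequality it is at most $m_N(Y^{N+1})$. Equality holds for $e=m_N'(Y^{N+1})=e^{N+1}$. ∎

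For $\gamma>0$, equation (4.4) recovers $Y^{N+1}$, and hence the primal solution, from the dual one.

## 5 A Weighted Inequality for the Switching Function

In this section $\xi=(z,\dot z,\dots,z^{(r-1)})$ for a scalar function $z\in W^{r,\infty}$.

### 5.1 Polynomial Weights

**Lemma 5.1.** *On a compact interval $J$, let $\dot s_j=\rho_js_{j+1}$ for $0\le j<k$, with measurable $\rho_j\in[\frac12,2]$. Suppose that $s_k$ is continuous and $0<\max_J|s_k|\le2\min_J|s_k|$. Then*
$$|s_0|\asymp\sum_{i=0}^kc_i|W_i|\quad\text{on }J,$$
*where $c_i\ge0$ and the $W_i$ are monic polynomials of degree $k$ with all roots in $J$. The constants depend only on $k$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, absorb a multiple of $s_k$ into $\rho_{k-1}$, so that $s_k$ is constant and $\rho_j\in[\frac12,4]$. Then $s_0$ belongs to the span $\mathcal T$ of the iterated integrals
$$\phi_0=1,\qquad\phi_1=\int\rho_0,\qquad\phi_2=\int\rho_0\int\rho_1,\qquad\dots,\qquad\phi_k .$$
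Let $\tilde\phi_j$ be built in the same way from $\rho_1,\rho_2,\dots$. For $t_0<\dots<t_k$, subtracting consecutive rows gives
$$\det[\phi_j(t_i)]=\int_{t_0}^{t_1}\!\!\cdots\!\int_{t_{k-1}}^{t_k}\prod_i\rho_0(\tau_i)\,\det[\tilde\phi_{j-1}(\tau_i)]\,d\tau .$$
By induction, this determinant is comparable to its value for $\rho_j\equiv1$, and hence to $\prod_{i<j}(t_j-t_i)$. So a nonzero $\phi\in\mathcal T$ has at most $k$ zeros. If it has $k$ distinct zeros $\theta_l$, it is a multiple of the determinant with nodes $t,\theta_1,\dots,\theta_k$. In that case $|\phi(t)|\asymp c\prod_l|t-\theta_l|$ for some $c>0$.

Take a finite set $A\subset J$ with more than $k$ points, and signs $\epsilon_t=\pm1$ with $\epsilon_ts_0(t)\ge0$ on $A$. The cone
$$\{\phi\in\mathcal T:\ \epsilon_t\phi(t)\ge0\text{ for }t\in A\}$$
is polyhedral and pointed, and it contains $s_0$. Thus $s_0$ is a sum of at most $k+1$ elements of its extreme rays. Each of them vanishes at $k$ points of $A$, and there is no cancellation between them on $A$. This proves the assertion on $A$.

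Let $A$ increase to a dense set. The polynomials $c_iW_i$ are bounded at $k+1$ fixed points, so they converge along a subsequence. ∎

The next lemma constructs a substitute for $\sqrt{|W|}$.

**Lemma 5.2.** *Let $W$ be monic of degree at most $2r-2$, with all roots in $[-3,3]$. Let $J=[t_-,t_+]\subset[-3,3]$. There is a continuous $\omega\ge0$ on $J$ such that, with $C=C(r)$,*

*(a) $|W|\le\omega^2\le C$;*

*(b) $\big(\int_J\omega v\big)^2\le C\|v\|_\infty\int_J|W|v$ for every bounded $v\ge0$;*

*(c) $\sup_J\omega|\xi|\le C\big(\int_J\omega|z^{(r)}|+|\xi(t_-)|+|\xi(t_+)|\big)$ for every $z$.*

*If $r\le3$ and $(t-t_+)^r$ divides $W$, then $\omega$ can be chosen so that (c) holds without $|\xi(t_+)|$.*

*Proof.* List the roots in increasing order, with multiplicity, and assign them alternately to two monic polynomials $P$ and $Q$. Then $W=PQ$, and both factors have degree at most $r-1$. Put $\omega=|P|+|Q|$. Property (a) is clear. By symmetry, it suffices to prove (b) and (c) with $|P|$ in place of $\omega$.

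*Proof of (b).* Fix a point $t$ that is not a root. Match each root of $P$ with the next root in the list, in the direction away from $t$. That root belongs to $Q$. At most two roots of $P$ remain unmatched. An unmatched root of $Q$ is adjacent to $t$ in the list, so there is at most one. Therefore
$$|P(t)|\le C|Q(t)|+C\sum_{Q(\theta)=0}\left|\frac{Q(t)}{t-\theta}\right| .$$

The set $\{t\in J:|Q|\le\varepsilon\}$ consists of a bounded number of intervals $K$. On each one of positive length, $|Q(t)/(t-\theta)|\le C\varepsilon/|K|$. This is immediate if $\theta\notin3K$. If $\theta\in3K$, it follows from $\sup_{3K}|Q'|\le C\varepsilon/|K|$, which holds for polynomials of bounded degree. Hence $\int_{J\cap\{|Q|\le\varepsilon\}}|P|\le C\varepsilon$, and
$$\int_J|P|v\le C\varepsilon\|v\|_\infty+\varepsilon^{-1}\int_J|W|v .$$
Minimizing over $\varepsilon>0$ gives (b).

*Proof of (c).* Fix $t\in J$ with $P(t)\ne0$, and fix $0\le j<r$. To each root $\theta$ of $P$ attach the factor $\pi_\theta(s)=(s-\theta)/(t-\theta)$. Call it a left factor if $\theta<t$ and a right factor otherwise. For $\theta'<t<\theta$,
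$$1=\frac{(t-\theta')\pi_{\theta'}+(\theta-t)\pi_\theta}{\theta-\theta'},\qquad s-t=\frac{(t-\theta')(\theta-t)}{\theta-\theta'}\,(\pi_{\theta'}-\pi_\theta).$$
The coefficients in both identities are bounded.

Start from the single term $(s-t)^{r-1-j}$. Whenever a term lacks both a left factor and a right factor, split it using those two factors. Apply the second identity if a power of $s-t$ remains, and the first otherwise. The process ends with a bounded number of terms of degree at most $r-1$, and each contains all left factors or all right factors. Let $U$ be the sum of the terms containing all left factors, and let $V$ be the sum of the rest.

Right factors are at least $1$ for $s\le t$, and left factors are at least $1$ for $s\ge t$. Hence
$$|P(t)U(s)|\le C|P(s)|\quad(s\le t),\qquad|P(t)V(s)|\le C|P(s)|\quad(s\ge t)$$
on $J$. Moreover, $P(t)V$ has bounded coefficients. Now write
$$\int_{t_-}^t(s-t)^{r-1-j}z^{(r)}=\int_{t_-}^tUz^{(r)}-\int_t^{t_+}Vz^{(r)}+\int_JVz^{(r)} .$$
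The left side is $\pm(r-1-j)!\,z^{(j)}(t)+O(|\xi(t_-)|)$. Since $\deg V<r$, the last integral reduces to boundary terms. Multiplying by $P(t)$ gives (c).

*The last assertion.* Put $\tau=t_+-t$. Since $2r-2\le r+1$, either $|W|=\tau^r$ or $|W|=\tau^r|\tau-\theta|$. Take $\omega^2=\tau^r$ or $\omega^2=\tau^r(\tau+|\theta|)$, respectively. Property (a) holds. As $\omega$ decreases in $t$, the bound $|\xi(t)|\le C(|\xi(t_-)|+\int_{t_-}^t|z^{(r)}|)$ gives (c) without $|\xi(t_+)|$.

On the set where $\omega^2\le3|W|$, property (b) follows from the Cauchy–Schwarz inequality. Elsewhere $0<\theta/2<\tau<2\theta$, so $\omega^2\le C\theta^r$ and $|W|\asymp\theta^r|\tau-\theta|$. There (b) follows from the elementary inequality $(\int v)^2\le4\|v\|_\infty\int|\tau-\theta|v$. ∎

### 5.2 The Inequality

**Theorem 5.1.** *Put $m=2r-1$. Let $s_0,\dots,s_{m-1}$ be Lipschitz and $s_m$ measurable on $[0,T]$, with*
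$$|\dot s_j-s_{j+1}|\le L|s_0|\quad(j<m),\qquad|s_j|\le\Lambda\quad(j\le m).$$
*If $\nu=0$, assume also that $r\le3$ and $s_j(T)=0$ for $j<r$. Let $\xi(0)=0$ and*
$$|z^{(r)}|\le L|\xi|+v+\chi,\qquad0\le v\le L,\qquad\chi\ge0 .$$
*Put $Z(t)=\int_0^tz$. There are $\ell_0\in(0,1]$ and $C$, depending only on $r$, $L$ and an upper bound for $T$, such that*
$$\int_0^T|s_0||\xi|^2\le C\ell^2\int_0^T|s_0|v+C\Lambda\ell\big(\|z\|_2^2+\|\chi\|_2^2\big)+C\Lambda\ell^{-2r}\big(\|Z\|_\infty^2+\nu|\xi(T)|^2\big)\tag{5.1}$$
*whenever $\ell\le\ell_0$ and $T/\ell$ is an integer. If $\nu=0$ and $\ell=T$, the last term can be omitted.*

*Proof.* Outside $[0,T]$, put $s_m=v=\chi=0$ and continue the other $s_j$ by $\dot s_j=s_{j+1}$. Extend $z$ by zero for $t<0$, and by its Taylor polynomial of degree $r-1$ for $t>T$. Divide $[0,T]$ into intervals of length $\ell$, and fix one of them, $I_0$.

*Step 1: removing the lower-order terms.* The vector $s=(s_0,\dots,s_{m-1})^\top$ satisfies $\dot s=Hs+(0,\dots,0,s_m)^\top$. Here $H$ is the upper shift matrix plus a bounded first column.

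For small $\ell$, a fundamental matrix on $5I_0$ is close to the identity. Factor it as $\mathcal L\mathcal U$, with $\mathcal L$ lower triangular and $\mathcal U$ unit upper triangular. Then
$$\mathcal L^{-1}H\mathcal L-\mathcal L^{-1}\dot{\mathcal L}=\dot{\mathcal U}\mathcal U^{-1}.$$
The left side vanishes above the first superdiagonal, and the right side is strictly upper triangular. So $\tilde s=\mathcal L^{-1}s$ satisfies
$$\dot{\tilde s}_j=\rho_j\tilde s_{j+1}\quad(j<m-1),\qquad|\dot{\tilde s}_{m-1}|\le2\Lambda,\qquad|\tilde s_0|\asymp|s_0|,$$
where $\rho_j=\mathcal L_{j+1,j+1}/\mathcal L_{jj}\in[\frac12,2]$.

*Step 2: the stopping rule.* Call a dyadic subinterval $I$ of $I_0$ *good* if
$$0<\max_{5I}|\tilde s_k|\le2\min_{5I}|\tilde s_k|\quad\text{for some }k\le m-1 .$$
If $I$ is not good, then $\sup_{5I}|\tilde s_k|\le10|I|\sup_{5I}|\dot{\tilde s}_k|$ for every $k$. Therefore
$$\sup_{5I}|s_0|\le C\Lambda|I|^{2r-1}.\tag{5.2}$$
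In particular, $s_0$ vanishes on the part of $I_0$ outside the maximal good intervals. Every maximal good $I\ne I_0$ also satisfies (5.2), because its parent does.

Suppose that $I$ and $I'$ are maximal good, $3I\cap3I'\neq\emptyset$ and $|I'|\le|I|/8$. The parent $\hat I$ of $I'$ then satisfies $5\hat I\subset5I$, so it is good, which is impossible. Hence the tripled maximal good intervals have bounded overlap.

*Step 3: a good interval.* Let $I$ be good, with length $\delta$. Put $I^*=3I$ if $\nu=1$, and $I^*=3I\cap(-\infty,T]$ if $\nu=0$. We claim that, for every constant $Z_0$,
$$\int_I|s_0||\xi|^2\le C\delta^2\int_{I^*}|s_0|v+C\sup_{5I}|s_0|\int_{I^*}\big(\delta^2\chi^2+\delta^{-2r}|Z-Z_0|^2\big).\tag{5.3}$$

Rescale time so that $I=[-\frac12,\frac12]$. Put $\hat z=\delta^{-r}z$ and $\hat Z=\delta^{-r-1}(Z-Z_0)$, and form $\hat\xi$ from derivatives in the new time. Then
$$|\xi|\le\delta|\hat\xi|,\qquad|\hat z^{(r)}|\le L\delta|\hat\xi|+v+\chi .$$
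By Lemma 5.1, $|s_0|\asymp\sum c_i|W_i|$ on $5I$, with $\deg W_i\le2r-2$. Since the $W_i$ are monic, $c_i\le C\sup_{5I}|s_0|$.

Fix $W=W_i$. Choose intervals $J_-\subset[-\frac32,-\frac12]$ and $J_+\subset[\frac12,\frac32]$ whose lengths and distances from the roots are at least $1/C$. Apply Lemma 5.2 on their convex hull $J$. There is one exception: if $\nu=0$ and $T\in3I$, let $J$ end at $T$ and discard $J_+$. In that case $s_0=O(|t-T|^r)$, so every $W_i$ with $c_i>0$ vanishes to order $r$ there, and the last assertion of Lemma 5.2 applies.

By (a), $\omega\ge1/C$ on $J_\pm$. So (2.1) bounds the endpoint terms in (c), and
$$\sup_J\omega|\hat\xi|\le C\delta\sup_J\omega|\hat\xi|+C\int_J\omega v+C\int_J\chi+C\int_{J_\pm}|\hat Z| .$$
The first term on the right is absorbed when $\ell_0$ is small. Properties (a) and (b) now give
$$\sup_I|W||\hat\xi|^2\le C\int_J|W|v+C\int_J\chi^2+C\int_{J_\pm}\hat Z^2 .$$
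Multiplying by $c_i$, summing over $i$ and undoing the scaling proves (5.3).

*Step 4: summation.* For a maximal good $I\neq I_0$, use (5.2) and Poincaré's inequality. The last term of (5.3) is then at most $C\Lambda\delta\int_{I^*}(\chi^2+z^2)$. If $I_0$ itself is good, use $|s_0|\le C\Lambda$ and $Z_0=0$. Summing over $I$ and $I_0$ gives (5.1). When $\nu=1$, the extension beyond $T$ accounts for the term $|\xi(T)|^2$.

Finally, let $\nu=0$ and $I_0=[0,T]$. If $I_0$ is good, Step 3 uses $Z$ only on $J_-$, where it vanishes. If it is not good, only the first case occurs. ∎

## 6 Algorithm Design for Problem (NP)

Both algorithms take full steps. We omit the stopping test and assume that the subproblems are solved exactly.

**Algorithm 1 (sequential dual method of [7]).** Put $\gamma=0$.

*Step 1.* Choose any control with $|u^0|\le1$, compute its state $x^0$, and set $N=0$.

*Step 2.* Solve the dual pair $(Q^{N+1})$, $(D^{N+1})$. Let $(x^{N+1},u^{N+1})$ be a primal solution.

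*Step 3.* Increase $N$ by one and return to Step 2.

**Algorithm 2 (damped sequential dual method).** Perform the same steps with a fixed $\gamma>0$.

The damping replaces the line search of [7]. It acts on $Y$ and places no penalty on the control.

## 7 Convergence Analysis

Put $\Delta_N=\|Y^N-Y^{N-1}\|$ and $\Delta_0=0$. For a source $e$, put
$$|e|_*=\|e_1\|_{W^{r-1,\infty}}+|e_2| .$$
For a difference $\delta x$ of two states, put $Z(t)=\int_0^t\delta y$ and define the weaker norm
$$[\delta Y]^2=\|Z\|_\infty^2+\|\delta\zeta\|_2^2+\nu|\delta x(T)|^2\le C\|\delta Y\|^2 .$$

For the moment, suppose that the iterates and admissible states under consideration are bounded by a common constant. This will be verified for each algorithm. Constants $C$ depend on that bound, the data and an upper bound for $T$, but not on $N$ or $\gamma$.

The functions $X^k$ are then bounded in $W^{r,\infty}$. For $y^k$ this follows from the state equation. For $\zeta^k$ it follows by induction on the order of the derivative, because $\dot\zeta^k$ is a smooth function of $(t,X^k,X^{k-1})$.

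Let $R(k',k)$ be the error at pair $k$ of the linearization of $h$ at pair $k'$. Thus $d^k=-R(k-1,k)$ for $k\ge1$, and $d^0=0$. By (H1), its only nonzero components satisfy
$$|R_r|\le C\big(|\delta x|^2+|\delta x||\delta u|\big),\qquad|R_\zeta|\le C|\delta\zeta||\delta X| .\tag{7.1}$$
By (H2), there is $\mu>0$ such that, at all states within the common bound,
$$\langle F''\delta Y,\delta Y\rangle\ge\mu\|\delta Y\|^2-C[\delta Y]^2 .\tag{7.2}$$

The difference between iterate $N$ and an admissible pair $(x^*,u^*)$ satisfies $\frac d{dt}\delta\zeta=c_y(t,\zeta^*)\delta y+O(|\delta\zeta|)+d^N_\zeta$. Integrating the first term by parts and applying Gronwall's lemma gives
$$\|\delta\zeta\|_\infty\le C(\|Z\|_\infty+\Delta_N).\tag{7.3}$$
Finally, (4.4) gives
$$\|e^N-F'(Y^N)-\gamma(Y^N-Y^{N-1})\|\le C\Delta_N.\tag{7.4}$$

For linear dynamics, the minimum condition at pair $j$ would give $\langle e^j,Y^k-Y^j\rangle\ge0$ for every other pair $k$. The next lemma shows that this nearly survives in the nonlinear case. Each defect depends on the preceding iterate, so the whole history enters, with geometric weights.

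**Lemma 7.1.** *Consider the iterates $k=0,\dots,N$, with weights $\beta_k=2^{k-N}$, and possibly one more admissible pair, with index $*$ and weight $\beta_*=1$. Let $j=N\ge1$, or let $j=*$ and suppose that $u^*$ satisfies the minimum condition for a source $e^*$ along $(x^*,u^*)$. Put*
$$\mathsf a=\max_k\beta_k\langle e^j,Y^k-Y^j\rangle,\qquad\mathsf n=\max_k\beta_k\|Y^k-Y^j\|^2,\qquad\mathsf m=\max_k\beta_k[Y^k-Y^j]^2 .$$
*For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $k$,*
$$\beta_k\langle e^j,Y^k-Y^j\rangle\ge-\eta\,\mathsf a-|e^j|_*(\eta\,\mathsf n+C_\eta\mathsf m).\tag{7.5}$$
*If $\nu=0$ and $T$ is small enough in terms of $\eta$, one can take $C_\eta=0$.*

*Proof.* Let $j'=N-1$ if $j=N$, and $j'=*$ otherwise. Let $\lambda$ be the costate with source $e=e^j$ along pair $j'$. Then $\|\lambda\|_\infty\le C|e|_*$, and $\|\lambda\|_\infty\le CT|e|_*$ if $\nu=0$.

We first check that $\lambda_r$ is a weight to which Theorem 5.1 applies. For $0\le i<r$, put
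$$s_i=(-1)^i\lambda_{r-i},\qquad s_{r+i}=(-1)^r(\phi_i^\top\lambda_\zeta+\psi_i).$$
Here, along pair $j'$,
$$\phi_0=c_y,\qquad\psi_0=e_y,\qquad\phi_{i+1}=\dot\phi_i-c_\zeta\phi_i,\qquad\psi_{i+1}=\dot\psi_i-\phi_i^\top e_\zeta .$$
By (4.1) and the bound on $X^{j'}$ in $W^{r,\infty}$, we have $|\dot s_i-s_{i+1}|\le C|s_0|$ for $i<2r-1$, and $|s_i|\le C|e|_*$ for all $i$. If $\nu=0$, then $\lambda(T)=0$, so $s_i(T)=0$ for $i<r$.

Put $\mathcal E^k=d^k+R(j',k)$, with $d^*=0$. With derivatives taken at pair $j'$,
$$\tfrac d{dt}(x^k-x^j)=h_x(x^k-x^j)+h_u(u^k-u^j)+\mathcal E^k.\tag{7.6}$$
By (4.2) and (4.3),
$$\langle e,Y^k-Y^j\rangle=G_k+\int\lambda^\top\mathcal E^k,\qquad G_k=\int|\sigma||u^k-u^j|\ge0.\tag{7.7}$$
Define
$$\mathsf g=\max_k\beta_kG_k,\qquad\mathsf p=\max_k\beta_k\int|\lambda_r||x^k-x^j|^2,\qquad\mathsf r=\max_k\beta_k\int|\lambda_r||\mathcal E^k_r| .$$

The function $\mathcal E^k$ involves only pairs of weight at least $\beta_k/2$. Also $|\sigma|\asymp|\lambda_r|$ and $|\delta u|^2\le2|\delta u|$. So (7.1), the triangle inequality through pair $j$, and Young's inequality give
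$$\mathsf r\le C\big(\ell^{1/2}\mathsf g+\ell^{-1/2}\mathsf p\big)\qquad(0<\ell\le1).$$

By (7.6), we may apply Theorem 5.1 with
$$z=y^k-y^j,\qquad v=C|u^k-u^j|+|\mathcal E^k_r|,\qquad\chi=C|\zeta^k-\zeta^j| .$$
The remaining part $\int|\lambda_r||\zeta^k-\zeta^j|^2$ is estimated through $\|\lambda\|_\infty$. We obtain
$$\mathsf p\le C\ell^2(\mathsf g+\mathsf r)+|e|_*(C\ell\,\mathsf n+C_\ell\mathsf m).$$
By (7.1) we also have $\beta_k\int|\lambda_\zeta||\mathcal E^k_\zeta|\le C\|\lambda\|_\infty\sqrt{\mathsf m\mathsf n}$. For small $\ell$, these three estimates yield
$$\varepsilon:=\max_k\beta_k\Big|\int\lambda^\top\mathcal E^k\Big|\le C\ell^{1/2}\mathsf g+|e|_*\big(C\ell^{1/2}\mathsf n+C_\ell\mathsf m\big).$$

By (7.7), $\mathsf g\le\mathsf a+\varepsilon$. For small $\ell$ we may therefore replace $\mathsf g$ by $\mathsf a$ in the last inequality. Since $G_k\ge0$, (7.5) follows from (7.7).

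If $\nu=0$ and $T$ is small, take $\ell=T$. The last term of (5.1) is absent and $\|\lambda\|_\infty\le CT|e|_*$, so the estimates hold with $C_\ell=0$. ∎

### 7.1 Convergence Analysis for Algorithm 1

**Theorem 7.1.** *Let $r\le3$ and $\varphi=0$. For every $R_0$ there is $T_0>0$ with the following property. If $|x_0|\le R_0$ and $T\le T_0$, then (NP) has exactly one extremal $(x^*,u^*)$, and it is optimal. From every admissible starting pair, Algorithm 1 satisfies*
$$\|X^N-X^*\|_2^2\le C2^{-N}.$$
*In particular, $x^N\to x^*$ uniformly at a linear rate.*

*Proof.* Take $\nu=0$. For small $T_0$, Gronwall's lemma and induction keep all iterates and admissible states within $CT\le1$ of $x_0$. A minimizer exists by compactness. Let $(x^*,u^*)$ be any extremal, and let $e^*=F'(Y^*)$. All sources satisfy $|e|_*\le C$. Put
$$E_k=\|Y^k-Y^*\|^2+\langle e^*,Y^k-Y^*\rangle^+,\qquad\mathsf E_N=\max_{k\le N}2^{k-N}E_k .$$

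Fix $N\ge1$ and write $\delta Y=Y^N-Y^*$. Since $\|X^{N-1}-X^*\|_\infty\le CT$, Taylor's formula and (4.4) give
$$\|e^N-e^*-F''(Y^{N-1})\delta Y\|\le CT\sqrt{\mathsf E_N}.$$
By (7.3), $[\delta Y]^2\le CT\mathsf E_N$. With (7.2), this yields
$$\|e^N-e^*\|^2\le C\mathsf E_N,\qquad\langle e^N-e^*,\delta Y\rangle\ge\mu\|\delta Y\|^2-CT\mathsf E_N.\tag{7.8}$$

Apply Lemma 7.1 with $j=*$ and $C_\eta=0$. Here $\mathsf a,\mathsf n\le\mathsf E_N$, so
$$\langle e^*,\delta Y\rangle\ge-C\eta\mathsf E_N.\tag{7.9}$$
Next, use the identity
$$\langle e^N,Y^k-Y^N\rangle=\langle e^N-e^*,Y^k-Y^N\rangle+\langle e^*,Y^k-Y^*\rangle-\langle e^*,\delta Y\rangle .$$
It shows that $\mathsf a\le C\mathsf E_N$ for $j=N$, and clearly $\mathsf n\le C\mathsf E_N$. Lemma 7.1 with $j=N$ and $k=*$ gives $\langle e^N,\delta Y\rangle\le C\eta\mathsf E_N$.

Combining this with (7.8) and (7.9), we get $E_N\le C(\eta+T)\mathsf E_N$. Choose $\eta$, and then $T_0$, so that the factor is less than one. Since $\mathsf E_N=\max(E_N,\mathsf E_{N-1}/2)$, it follows that $\mathsf E_N=\mathsf E_{N-1}/2$.

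This proves the rate, and (2.2) gives uniform convergence. The extremal was arbitrary, so it is unique. ∎

### 7.2 Convergence Analysis for Algorithm 2

Now fix any $T$ for which (H3) holds. Put
$$D_N=F(Y^{N-1})-F(Y^N),\qquad B_N=\max\big(D_N,\tfrac\gamma2\Delta_N^2\big),$$
$$S_N=\sum_{l=1}^N\big(\tfrac34\big)^{N-l}B_l,\qquad\Psi_N=F(Y^N)+\tfrac34S_N .$$
The cost may increase along the iterates, but $\Psi_N$ does not.

**Theorem 7.2.** *Assume (H3). There is $\gamma_0\ge1$ such that, for $\gamma\ge\gamma_0$ and every admissible starting pair, the iterates of Algorithm 2 are bounded and*
$$\Psi_N\le\Psi_{N-1}-\tfrac18S_N,\qquad\gamma\sum_N\Delta_N^2\le C.\tag{7.10}$$
*Every subsequence has a further subsequence that converges to an extremal, uniformly in the states and weak-\* in the controls. The same $\gamma_0$ and the same bounds serve for all costs $F+\langle p,\cdot\rangle$ in which $p$ is a source with $|p|_*\le1$.*

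*Proof.* Let $R_0$ bound the admissible states. We prove by induction that $\|x^N\|_\infty\le R_0+1$ and that the first inequality of (7.10) holds. Below, $o(1)$ denotes a quantity that tends to zero as $\gamma\to\infty$, uniformly in $N$, $p$ and the starting pair.

*The step is small.* Assume both assertions before step $N$. By Gronwall's lemma, the feasible states of $(Q^N)$ are bounded by a constant depending only on $R_0$ and the data. So the estimates at the start of this section apply up to index $N$.

From $\Psi_{N-1}\le\Psi_0$ we get $\gamma\Delta_{N-1}^2\le C$. Then (2.2) and (7.1) give $\|d^{N-1}\|_\infty=o(1)$. The control $u^{N-1}$ therefore produces, in $(Q^N)$, a state within $o(1)$ of $x^{N-1}$. Comparing costs gives $\gamma\Delta_N^2\le C+\gamma\,o(1)$, so $\Delta_N=o(1)$. By (2.2), (7.1) and (4.4),
$$\|d^N\|_\infty=o(1),\qquad|e^N|_*/\gamma=o(1).$$
By the first relation and Gronwall's lemma, $x^N$ is within $o(1)$ of the admissible state with control $u^N$. Thus $\|x^N\|_\infty\le R_0+1$ for large $\gamma$.

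*Descent.* For large $\gamma$, convexity and (7.4) give
$$\langle e^N,Y^{N-1}-Y^N\rangle\le D_N-\tfrac\gamma2\Delta_N^2,$$
$$\langle e^N,Y^k-Y^N\rangle\le\sum_{l=k+1}^ND_l+2\gamma\Delta_N\|Y^k-Y^N\| .$$
Moreover, $\|Y^k-Y^N\|^2\le(N-k)\sum_{l=k+1}^N\Delta_l^2$ and $(N-k)2^{k-N}\le C(3/4)^{N-k}$. Hence, for $0\le k\le N$,
$$\gamma\beta_k\|Y^k-Y^N\|^2\le CS_N,\qquad\beta_k\langle e^N,Y^k-Y^N\rangle\le CS_N.\tag{7.11}$$

Lemma 7.1 with $j=N$ and $k=N-1$ now gives
$$B_N\le D_N+C\big(\eta+(1+C_\eta)|e^N|_*/\gamma\big)S_N\le D_N+\tfrac18S_N,$$
if we first take $\eta$ small and then $\gamma$ large. Since $S_N=\frac34S_{N-1}+B_N$, this is the first inequality of (7.10). The induction is complete, and summation gives the second inequality.

*Cluster points.* By (2.2), $x^N-x^{N-1}\to0$ and $d^N\to0$ uniformly. Pass to a subsequence along which $x^N$ and the costate $\lambda^N$ converge uniformly, and $u^N$ and $u^{N-1}$ converge weak-*.

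Since $h$ is affine in $u$, both limit pairs are admissible. They have the same state, and hence the same control. The coefficient $h_x$ is also affine in $u$, and $e^N$ tends to $F'$ at the limit. So (4.1) and the identity $\sigma^Nu^N=-|\sigma^N|$ pass to the limit. ∎

Let $\mathcal P_M\subset\mathcal H$ be the finite-dimensional space of sources $p=((\pi,0),\nu p_T)$, where $\pi$ is a polynomial of degree at most $M$ and $p_T\in\mathbb R^n$. The perturbed cost is
$$F_p(Y)=F(Y)+\int_0^T\pi(t)y(t)\,dt+\nu\,p_T^\top x(T).$$

**Theorem 7.3.** *Assume (H3). There is $M_0$ such that, for every $M\ge M_0$ and Lebesgue almost every $p\in\mathcal P_M$ with $|p|_*<1$, the problem with cost $F_p$ has the following properties.*

*(a) It has finitely many extremals.*

*(b) For every $\gamma\ge\gamma_0$ and every admissible starting pair, there are an extremal $(x^\dagger,u^\dagger)$ and constants $C'$ and $\rho<1$ such that Algorithm 2 satisfies*
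$$\|x^N-x^\dagger\|_\infty+\sup_{t\le T}\Big|\int_0^t(u^N-u^\dagger)\Big|+\int_0^T|\sigma^\dagger||u^N-u^\dagger|\le C'\rho^N .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal P_M$.

*Step 1: convexity up to finitely many directions.* Let $\Lambda_0$ exceed $|F_p'(Y)|_*+1$ for all admissible pairs, all iterates and all $|p|_*\le1$. It is independent of $M$ and $\gamma$. Fix $\eta\in(0,1)$ with $\Lambda_0\eta\le\mu/32$, and put
$$\mathcal D(\delta Y)=\Lambda_0\big(\eta\|\delta Y\|^2+C_\eta[\delta Y]^2\big).$$

Integration is a compact operator from $L^2$ to $L^\infty$. Thus $\|Z\|_\infty\le\varepsilon_M\|\delta Y\|+C\|\Pi\delta Y\|$, where $\varepsilon_M\to0$. By (7.3), we can choose $M_0$ and $K$ so that, for $M\ge M_0$,
$$4\mathcal D(\delta Y)+C[\delta Y]^2\le\tfrac\mu4\|\delta Y\|^2+K\|\Pi\delta Y\|^2+K\Delta_N^2.\tag{7.12}$$
Here $C$ is the constant of (7.2), and $\delta Y$ is the difference between iterate $N$ and an admissible pair. For two admissible pairs the last term is absent.

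Let $Y$ be an extremal for $F_p$, and let $Y'$ be admissible. Lemma 7.1 with $N=0$ gives $\langle F_p'(Y),Y'-Y\rangle\ge-\mathcal D(Y'-Y)$, because $\mathsf a=0$ when the left side is negative. By (7.2) and (7.12),
$$F_p(Y')-F_p(Y)\ge\tfrac\mu4\|Y'-Y\|^2-K\|\Pi(Y'-Y)\|^2.\tag{7.13}$$

*Step 2: stability for almost every $p$.* Consider all couples $(Y,p)$ in which $p\in\mathcal P_M$, $|p|_*<1$ and $Y$ is an extremal for $F_p$. To each, assign $q=2K\Pi Y-p\in\mathcal P_M$. Adding (7.13) for two such couples gives
$$\langle q'-q,Y'-Y\rangle\ge\tfrac\mu2\|Y'-Y\|^2 .$$
So $Y$ and $p$ are Lipschitz functions of $q$. Extend $q\mapsto p$ to a Lipschitz map of $\mathcal P_M$ into itself, and apply Sard's theorem from Section 2. For almost every $p$, each extremal $Y$ of $F_p$ then satisfies
$$\|Y'-Y\|\le C'\|p'-p\|\quad\text{for all couples }(Y',p')\text{ near }(Y,p).\tag{7.14}$$

Fix such a $p$. Its extremals are isolated. They form a compact set, by the argument at the end of the proof of Theorem 7.2. This proves (a).

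The sequence $Y^N$ is precompact and $\Delta_N\to0$, so its set of cluster points is connected. By Theorem 7.2 and (a), it converges to a single extremal $Y^\dagger$. From now on, $S_N$ and $\Psi_N$ refer to $F_p$, and $C'$ may depend on $\gamma$, $M$ and $p$.

*Step 3: comparison with an exact extremal.* Let $\hat Y$ minimize
$$F_p(Y)+K\|\Pi(Y-Y^N)\|^2$$
over admissible pairs. By (7.13) at $Y^\dagger$, we have $\hat Y\to Y^\dagger$ as $N\to\infty$. Put $\delta Y=Y^N-\hat Y$. Then $\hat Y$ is an extremal for the perturbation $\hat p=p-2K\Pi\delta Y$, with source $\hat e=F_{\hat p}'(\hat Y)$. For large $N$, we have $|\hat p|_*<1$ and, by (2.2), $|e^N|_*\le\Lambda_0$.

Put
$$A_1=-\langle e^N,\delta Y\rangle,\qquad A_2=\langle\hat e,\delta Y\rangle,\qquad\Gamma=S_N+\|\delta Y\|\sqrt{S_N}.$$
Apply Lemma 7.1 with $\hat Y$ as the pair $*$. For both choices of $j$, (7.11) gives
$$\mathsf n\le2\|\delta Y\|^2+CS_N,\qquad\mathsf m\le2[\delta Y]^2+CS_N .$$
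For $j=N$, it also gives $\mathsf a\le A_1^++CS_N$. For $j=*$, write
$$\langle\hat e,Y^k-\hat Y\rangle=A_2+\langle\hat e-e^N,Y^k-Y^N\rangle+\langle e^N,Y^k-Y^N\rangle .$$
By (7.4), $\|\hat e-e^N\|\le C'(\|\delta Y\|+\sqrt{S_N})$. So in this case $\mathsf a\le A_2^++C'\Gamma$. Since $A_i^+=0$ when $A_i<0$, inequality (7.5) yields
$$A_1,A_2\ge-2\mathcal D(\delta Y)-C'\Gamma.\tag{7.15}$$

On the other hand, (7.2) and (7.4) give
$$-A_1-A_2=\langle e^N-\hat e,\delta Y\rangle\ge\mu\|\delta Y\|^2-C[\delta Y]^2+2K\|\Pi\delta Y\|^2-C'\Gamma .$$
With (7.12) and (7.15), this gives $\|\delta Y\|^2\le C'\Gamma$, and therefore $\|\delta Y\|^2\le C'S_N$. Applying (7.14) to $(\hat Y,\hat p)$ and $(Y^\dagger,p)$, we obtain
$$\|Y^N-Y^\dagger\|^2\le C'S_N.\tag{7.16}$$

*Step 4: the rate.* By convexity, (7.4) and (7.15),
$$F_p(Y^N)-F_p(\hat Y)\le-A_1+C'\Gamma\le C'S_N .$$
The minimality of $\hat Y$ and (7.16) give $F_p(\hat Y)\le F_p(Y^\dagger)+C'S_N$. The sequence $\Psi_N$ decreases to $F_p(Y^\dagger)$. Hence, for large $N$,
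$$0\le\Psi_N-F_p(Y^\dagger)\le C'S_N\le8C'(\Psi_{N-1}-\Psi_N).$$
So $\Psi_N-F_p(Y^\dagger)$ and $S_N$ decay geometrically. By (7.16), (2.2) and (7.1), the same is true of $\|x^N-x^\dagger\|_\infty$ and $\|d^N\|_\infty$.

Finally,
$$b(t,x^\dagger)(u^N-u^\dagger)=\dot x_r^N-\dot x_r^\dagger+O\big(|x^N-x^\dagger|+|d^N|\big).$$
The functions $1/b(t,x^\dagger)$ and $\sigma^\dagger$ are Lipschitz. Integration by parts and (4.3) give the two estimates for the controls. ∎

Remark 2. For a tracking cost $f=\frac12(y-y_d(t))^2$, the polynomial $\pi$ replaces the reference $y_d$ by $y_d-\pi$. It adds no control cost, so the perturbed problem can still have singular arcs and chattering. If $r\le3$ and $\varphi=0$, we may take $\nu=0$, and this change of reference is the only perturbation needed.

## 8 Examples of Divergence

We now show that the restriction $r\le3$ in Theorem 7.1 is sharp.

**Theorem 8.1.** *For every $r\ge4$ there are $\kappa>0$ and $R_0$ with the following property. For every $T\in(0,1]$ there is an initial state with $|x_0|\le R_0$ such that Algorithm 1, started from $u^0=-1$, does not converge for the problem*
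$$\min\ \frac12\int_0^Ty^2dt,\qquad y^{(r)}=1+u+\frac\kappa2\big(y^{(r-1)}\big)^2,\qquad|u|\le1 .$$

*Proof.* On $[0,1]$, let $V$ denote $(r-1)$-fold integration from $0$. For $0\le\delta\le1$, put
$$\psi_\delta(\tau)=(1-\tau)^r(\tau^2-\delta),\qquad q=(-1)^r\psi_\delta^{(r)} .$$
Also put
$$A=\int_0^1\psi_0,\qquad B=\|V1\|_2^2,\qquad\kappa=2B/A .$$

Fix $T$, and let $\delta>0$ be small. Since $q$ is quadratic, $y^0(t)=T^{r-2}q(t/T)$ solves the state equation with $u^0=-1$. Take its initial values as $x_0$. They equal $T^{r-2-j}q^{(j)}(0)$ for $j\le2$ and vanish otherwise. They are uniformly bounded because $r\ge4$.

Introduce
$$P(\tau)=\frac T\delta\,y^{(r-1)}(T\tau),\qquad U(\tau)=\frac{T^2}\delta\big(1+u(T\tau)\big).$$
Then $y(T\tau)=T^{r-2}(q+\delta VP)$, and the linearized constraints become
$$P'=U+\kappa\delta\big(P^NP-\tfrac12(P^N)^2\big),\qquad P(0)=0,\qquad0\le U\le2T^2/\delta .$$
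Integration by parts gives $\int qVP=\int\psi_\delta P'$. Up to a positive factor and an additive constant, the cost of the subproblem is therefore
$$\frac1\delta\int_0^1\psi_\delta U+\kappa\int_0^1\psi_\delta P^NP+\frac12\|VP\|_2^2.\tag{8.1}$$

We claim that, as $\delta\to0$ and uniformly for $\|P^N\|_2\le2/B$,
$$\|P^{N+1}-\Theta(P^N)\|_2\to0,\qquad\text{where }\Theta(P)=\frac1B\Big(1-\kappa\int_0^1\psi_0P\Big)^+ .\tag{8.2}$$

The integrating factor of the equation for $P$ is $1+O(\delta)$, so $P\ge-C\delta$. Hence $V^*VP\ge-C\delta(1-\tau)^{r-1}$. It follows that the gradient of (8.1) with respect to $U$ is at least $(1-\tau)^r(\tau^2/\delta-C)$. An optimal $U$ is thus supported in $[0,C\sqrt\delta]$.

For a control with this support and mass $m=\int U$, we have $\|P-m\|_2\le C\delta^{1/4}(1+m)$. Then (8.1) equals
$$\frac1\delta\int_0^1\psi_0U+\frac B2m^2-m\Big(1-\kappa\int_0^1\psi_0P^N\Big)+O\big(\delta^{1/4}(1+m^2)\big).$$
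The first term is nonnegative. It is $O(\delta)$ if the mass $\Theta(P^N)$ is placed at maximal density next to $\tau=0$. So the optimal mass is $\Theta(P^N)+o(1)$, which proves (8.2).

The function $\Theta$ is continuous on $L^2$, and $\Theta(0)=1/B$. Since $1-\kappa A/B=-1$, it vanishes on a ball around the constant function $1/B$. Choose that ball with radius at most $1/(4B)$. By (8.2), for small $\delta$ the iteration maps a sufficiently small ball around $0$ into this ball, and maps this ball back into the one around $0$.

The two balls are at positive distance, and $P^0=0$. The iterates alternate between them forever. ∎

## 9 Conclusion

For the problems (NP), quasilinearization does not need a control cost. Theorem 5.1 replaces strong convexity in the control and requires no information about switchings or singular arcs. Without a terminal cost, the undamped method converges on uniformly short horizons for the whole class exactly when $r\le3$. Under (H3), the damped method has only extremals as cluster points for every $r$, and its states converge linearly for almost every perturbation in Theorem 7.3.

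On long horizons the limit is an extremal and need not be a global minimizer. On the singular set, we have proved only weak convergence of the controls. Several inputs, terminal and pointwise state constraints, and discretized subproblems are not covered here.
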